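\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}

\newcommand{\dd}{\mathbf{d}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{The Minimum Average Rate of Error Correcting Coded Caching with Small Buffers, to First Order, for All Numbers of Files and Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karat, Thomas and Rajan found the average rate of the Chen--Fan--Letaief small buffer prefetching scheme over an error prone link. We minimize the average rate over all prefetching and delivery schemes, to first order in the cache size $M$. For any fixed numbers $N$ of files, $K$ of users and $\delta$ of errors, with uniform demands and unrestricted file size, the minimum is $\EE[N_e]-\sigma M+o(M)$ as $M\to0$. Here $N_e$ is the number of distinct demands and
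$\sigma=\max_{\ell}\EE[\sum_{k=\ell}^{N_e}k]/(N-\ell+1)$.
More generally, we determine the whole first order trade-off among demands with different values of $N_e$. The optimal schemes are nonlinear. A user stores only positions at which the files form a Reed--Solomon codeword, and delivery uses a Behrend type point configuration. If the maximizing $\ell$ is unique and $1<\ell<\min\{N,K\}$, as happens for $N=K=3$, then linear schemes cannot reach the slope $\sigma$.
\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, $K$ users fill caches of size $M$ from a library of $N$ files before their demands are known. One broadcast then has to serve all of them. For $K\ge N$ and $M\le 1/K$, the coded prefetching scheme of Chen, Fan and Letaief (CFL) has the smallest possible peak rate \cite{CFL}. Later schemes and bounds extend the range in which the peak rate is known \cite{GV,TC,KRJ,Tia}.

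Karat, Thomas and Rajan \cite{KTR1,KTR2} allowed errors in the broadcast and defined the minimum average rate over all prefetching schemes. In \cite{KTR2} they found the optimal linear delivery for every demand under CFL prefetching. Their formula shows that this prefetching saves nothing unless every file is demanded, which is a rare event when $K$ is comparable to $N$. This raises the question of what a small buffer should hold when the demands are random.

Yu, Maddah-Ali and Avestimehr found the minimum average rate under uncoded prefetching \cite{YMA1}. For arbitrary prefetching they determined it within a factor of $2.00884$, and exactly for two users and, as $N\to\infty$, for at most five users \cite{YMA2}. Two difficulties stand in the way of an exact answer. First, different demands favour different caches \cite{Tia}, so bounds for separate demand types cannot be averaged without loss. Second, the bounds of \cite{YMA2} need not be achievable. For $N=K=3$ their corner point $(M,R)=(2/3,4/3)$ is achieved by no linear code \cite{Tia}, and in fact by no code \cite{CaX}.

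We overcome both difficulties to first order in $M$, for all $N$ and $K$. Put $J=\min\{N,K\}$ and
\begin{equation}
\gamma_\ell(e)=\frac{1}{N-\ell+1}\sum_{k=\ell}^{e}k,\qquad 1\le \ell,e\le J,
\label{eq:gamma}
\end{equation}
where an empty sum is zero. Our contributions are the following.
\begin{itemize}
\item For every prefetching scheme there are weights $m_\ell\ge0$, of total at most $M$, such that demands with $e$ distinct files need on average a rate of at least $e-\sum_\ell m_\ell\gamma_\ell(e)$. The same weights serve for all $e$ (Section \ref{Sec:alpha}).
\item For every choice of weights, one nonlinear prefetching scheme achieves all these rates up to $o(M)$ as $M\to0$, provided the files are long enough (Section \ref{Sec:scheme}).
\item This gives the exact slope at $M=0$ of the minimum average rate, for any fixed number of errors and any demand distribution that is symmetric in users and files (Section \ref{Sec:rate}).
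\item For uniform demands, linear schemes have a strictly worse slope whenever the best $\ell$ is unique and $1<\ell<J$. This covers both examples of \cite{KTR2} (Section \ref{Sec:linear}).
\end{itemize}

For a single value of $e$, the lower bound is due to \cite[Theorem 2]{YMA2}, and we use the same entropy chain and symmetrization. For row-wise prefetching, a bound with one entropy profile for all $e$ appears in \cite[Theorem 3]{Tun}. Our main work is the matching construction. Its geometric ingredient, that pairwise conditions on high dimensional vectors can force linear relations among many of them, comes from Behrend \cite{Beh} and Ruzsa and Szemer\'edi \cite{RuS}, as extended by Gowers and Janzer \cite{GoJ}. Ruzsa--Szemer\'edi graphs have been used in caching for a different purpose, namely to reduce subpacketization \cite{STD}.

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are binary. The least length of a binary code, not necessarily linear, with at least $2^k$ words and minimum distance at least $d$ is $N_2[k,d]$. Implied constants depend only on $N$ and $K$ unless stated otherwise.

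%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Background}

\subsection{Error Correcting Coded Caching}
A library consists of files $X_1,\ldots,X_N$ of $F$ bits each. A prefetching scheme $\MM$ gives user $k$ a cache content $Y_k$ of at most $MF$ bits, which may be any function of the library. In a demand $\dd\in[N]^K$, user $k$ asks for $X_{d_k}$. The demand is known to everyone during delivery, and $N_e=N_e(\dd)$ is the number of its distinct entries.

The server broadcasts a binary word whose length may depend on $\dd$ but not on the library. For every library, each user must recover its file from its cache and the received word, even if up to $\delta$ bits have been flipped. The least possible length, divided by $F$, is $R^*(\dd,\MM,\delta)$. The minimum average rate is
\[
R^*(M,\delta)=\inf_{F,\MM}\ \EE_\dd[R^*(\dd,\MM,\delta)].
\]
The distribution of $\dd$ is assumed to be \emph{symmetric}, that is, invariant under permutations of the users and under permutations of the files. The uniform distribution on $[N]^K$ is the main case. Entropies are computed for a uniformly random library.

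\subsection{Two Known Prefetching Schemes}
Let $\delta=0$ and $N_e(\dd)=e$. For $M\le N/K$, the optimal uncoded prefetching scheme has rate $e-e(e+1)M/(2N)$ \cite{YMA1}. This equals $e-\gamma_1(e)M$. For $K\ge N$ and $M\le1/K$, the CFL scheme has rate $e$ if $e<N$, and $N(1-M)$ if $e=N$ \cite{CFL,KTR2}. This equals $e-\gamma_N(e)M$. The two schemes are thus the two ends of the family \eqref{eq:gamma}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Independence Number for Arbitrary Prefetching}
\label{Sec:alpha}

The lower bounds of \cite{KTR2} use the generalized independence number of an index coding problem with linear side information \cite{DSC,ByC}. For arbitrary caches we use cliques of the confusion graph \cite{AHL} in its place. Two libraries are \emph{confusable} for $\dd$ if some user has the same cache content under both, while its demanded file differs. Let $\alpha(\MM,\dd)$ be the logarithm of the largest size of a set of pairwise confusable libraries. The words sent for confusable libraries must be at distance at least $2\delta+1$. Hence
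\begin{equation}
F R^*(\dd,\MM,\delta)\ge N_2[\alpha(\MM,\dd),2\delta+1]\ge\alpha(\MM,\dd).
\label{eq:alphabound}
\end{equation}
The entropy chain of \cite[Lemma 2]{YMA2} also bounds $\alpha$.

\begin{lem}
\label{lem:chain}
If user $k$ demands $X_k$ for each $k\in[e]$, then
\[
\alpha(\MM,\dd)\ge\sum_{k=1}^{e}H(X_k\mid Y_1,\ldots,Y_k,X_1,\ldots,X_{k-1}).
\]
\end{lem}
\begin{IEEEproof}
Let $V_k=(Y_1,X_1,\ldots,Y_{k-1},X_{k-1})$. Let $\omega_k(v)$ be the largest size of a pairwise confusable set of libraries with $V_k=v$. Fix a possible value $(v,y)$ of $(V_k,Y_k)$. Libraries with this value and different values of $X_k$ are confusable. So $\omega_k(v)\ge\sum_x\omega_{k+1}(v,y,x)$, where $x$ runs over the values of $X_k$ with conditional probability $p(x)>0$. By concavity of the logarithm,
\[
\log\omega_k(v)\ge\sum_x p(x)\log\frac{\omega_{k+1}(v,y,x)}{p(x)}.
\]
Averaging over $(v,y)$ gives
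\[
\EE\log\omega_k(V_k)\ge H(X_k\mid V_k,Y_k)+\EE\log\omega_{k+1}(V_{k+1}).
\]
Sum over $k$, and use $\log\omega_1=\alpha(\MM,\dd)$ and $\omega_{e+1}\ge1$.
\end{IEEEproof}

Let $h_k(j)$ be the average of $H(Y_S\mid X_T)/F$ over all sets $S$ of $k$ users and $T$ of $j$ files. For $k\ge1$ let $g_k(j)=h_k(j)/k$. Then $g_1(0)\le M$, and two further properties hold.
\begin{itemize}
\item[(P1)] $h_k(j)$ is concave in $k$ with $h_0(j)=0$, by submodularity. In particular $g_k(j)$ is nonincreasing in $k$.
\item[(P2)] $g_k(j)$ is nonincreasing and concave in $j$, with $g_k(N)=0$. Indeed, for $i\notin T$ the independence of the files gives $I(X_i;Y_S\mid X_T)=I(X_i;Y_S,X_T)$, which is nondecreasing in $T$.
\end{itemize}
For $k\in[J]$ put $\theta_k=g_k(k-1)-g_k(k)\ge0$.

Take a random demand conditioned on $N_e=e$. Order its distinct files at random, and for each of them choose at random one user who demands it. By symmetry, this gives independent and uniform ordered lists of $e$ distinct users and $e$ distinct files. Applying Lemma \ref{lem:chain} to these lists and averaging, we get
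\begin{equation}
\frac1F\,\EE[\alpha(\MM,\dd)\mid N_e=e]\ge e-\sum_{k=1}^{e}k\theta_k .
\label{eq:avgchain}
\end{equation}
The following example shows how the cache size limits all the $\theta_k$ together.

\begin{exmp}
\label{eg:33}
Let $N=K=3$ with uniform demands. Then $\Pr(N_e\ge k)$ is $1$, $8/9$ and $2/9$ for $k=1,2,3$. By \eqref{eq:avgchain}, the average saving relative to $\EE[N_e]$ is at most $\theta_1+\frac{16}9\theta_2+\frac23\theta_3$. From (P1) and (P2),
\begin{align*}
\theta_1+2\theta_2&\le g_1(0)-g_1(1)+g_2(1)\le M,\\
\theta_1+\theta_2+\theta_3&\le g_1(0)\le M .
\end{align*}
Multiply these inequalities by $5/9$ and $2/3$ and add them. The saving is then seen to be at most $11M/9$.
\end{exmp}

\begin{thm}
\label{Thm:converse}
For every prefetching scheme with cache size $M$, there are $m_1,\ldots,m_J\ge0$ with $\sum_\ell m_\ell\le M$ such that
\[
\frac1F\,\EE[\alpha(\MM,\dd)\mid N_e=e]\ge e-\sum_{\ell=1}^{J}m_\ell\gamma_\ell(e)
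\]
for every symmetric demand distribution and every $e$ of positive probability.
\end{thm}
\begin{IEEEproof}
For $k\in[N]$ let $\bar\theta_k=\max\{\theta_i:i\le\min\{k,J\}\}$, and let $\bar\theta_0=0$. Split $[N]$ into the maximal intervals on which $\bar\theta$ is constant. On such an interval $\{k,\ldots,k'-1\}$ we have $k\le J$, and the constant value is $\theta_k$. By (P2),
\[
(k'-k)\theta_k\le g_k(k-1)-g_k(k'-1).
\]
For the last interval, $g_k(k'-1)=g_k(N)=0$. For the others, $g_k(k'-1)\ge g_{k'}(k'-1)$ by (P1). The sum over the intervals therefore telescopes, and
\[
\sum_{k=1}^N\bar\theta_k\le g_1(0)\le M .
\]
Put $m_\ell=(N-\ell+1)(\bar\theta_\ell-\bar\theta_{\ell-1})\ge0$ for $\ell\in[J]$. Then $\sum_\ell m_\ell=\sum_k\bar\theta_k\le M$, and
\begin{equation}
\sum_{k=1}^{e}k\theta_k\le\sum_{k=1}^{e}k\bar\theta_k=\sum_{\ell=1}^Jm_\ell\gamma_\ell(e).
\label{eq:major}
\end{equation}
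The theorem follows from \eqref{eq:avgchain}.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Nonlinear Prefetching Scheme for Small Buffers}
\label{Sec:scheme}

Fix $\ell\in[J]$ and put $b=N-\ell+1$. We construct a scheme in which each bit of cache size saves almost $\gamma_\ell(e)$ transmitted bits, for every $e$ at once. Let $B\ge2N^N$ be a power of two, and put
\[
L=B^{N^2+1},\qquad q=B^L .
\]
Let $\mathcal{C}\subseteq\FF_q^N$ be a Reed--Solomon code of dimension $\ell-1$, or the zero code if $\ell=1$. It has $q^b$ cosets. Any $j$ coordinates of a uniform codeword are uniform on a space of dimension $\min\{j,\ell-1\}$.

\subsection{Prefetching}
Let $n\ge1$ and $T=nq^b$. Each file consists of $KT$ symbols of $\FF_q$, so that $F=KT\log q$. Arrange the library in $K$ arrays of size $N\times T$, with row $j$ of every array taken from file $j$.

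By the pigeonhole principle, some coset $w_k+\mathcal{C}$ contains at least $n$ columns of array $k$. Subtract $w_k$ from every column of that array. Each broadcast begins with $w_1,\ldots,w_K$, at a cost of $KN\log q$ bits, so it is enough to deliver the shifted files. From now on the library means the shifted one.

User $k$ stores a set $P_k\subseteq[T]$ of $n$ positions at which the columns of array $k$ lie in $\mathcal{C}$. It stores none of the entries. Since $\binom Tn\le(4q^b)^n$, the cache needs at most
\begin{equation}
n(b\log q+2)\ \text{bits}.
\label{eq:cache}
\end{equation}

\begin{exmp}
For $N=K=3$ and $\ell=2$, the code $\mathcal{C}$ is the repetition code. A user stores positions at which the three files agree, paying about $2\log q$ bits per position. We shall save about $2\log q$ bits per position when two files are demanded, and $5\log q$ bits when three are.

For three files, the broadcast leaves three labels $z_1,z_2,z_3$ unspecified for each of $n$ slots. File $i$ depends only on the labels $z_i$, and a user who wants it reads them off from its stored positions. Each label is a pair of integer vectors. The three first components form an arithmetic progression and the three second components are independent, so five vectors need not be transmitted.
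\end{exmp}

\subsection{A Point Configuration}
Fix $e$ with $\ell\le e\le J$, and put $s=\sum_{a=\ell}^{e}a$. A \emph{label} is a tuple $y=(y_\ell,\ldots,y_e)$ of vectors in $\{0,\ldots,B-1\}^L$. The set $\Omega$ of labels has size $q^{e-\ell+1}$.

\begin{lem}
\label{lem:geom}
There are a set $A\subseteq\Omega^e$ and relations $\sim_{ij}$ on $\Omega$, for $i,j\in[e]$, with the following properties.
\begin{enumerate}
\item[(a)] $\log|A|\ge s\log q-O(L)$.
\item[(b)] If $z=(z_1,\ldots,z_e)\in A$, then $z_i\sim_{ij}z_j$ for all $i,j$.
\item[(c)] Let $z\in A$ and $i\in[e]$, and let $y$ be uniform on $\Omega$. The distribution of $I=\{j:y\sim_{ij}z_j\}$ does not depend on $z$. For every $S\subseteq[e]$,
\[
\Pr(I=S)\le q^{-(|S|-\ell+1)_+}.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $B'=\lfloor B/N^N\rfloor$. For $s$ vectors $v_{a,p}\in\{0,\ldots,B'-1\}^L$, indexed by $\ell\le a\le e$ and $0\le p<a$, define over the integers
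\[
z_{j,a}=\sum_{p=0}^{a-1}j^{p}\,v_{a,p},\qquad z_j=(z_{j,\ell},\ldots,z_{j,e}).
\]
Since $\sum_{p<a}j^p\le N^N$, each $z_j$ is a label. By polynomial interpolation, $z=(z_1,\ldots,z_e)$ determines the vectors $v_{a,p}$.

Permute the $L$ coordinates of all vectors simultaneously. An orbit of this action is determined by how often each element of $\{0,\ldots,B'-1\}^s$ occurs among the $L$ coordinates. As $s\le N^2$, there are at most $(L+1)^{B^{N^2}}=2^{O(L)}$ orbits. Let $A$ be the set of tuples $z$ obtained from a largest orbit. Then $\log|A|\ge sL\log B'-O(L)$, which gives (a).

The squared Euclidean distance $\Delta_{ija}=\|z_{i,a}-z_{j,a}\|^2$ is the same for all $z\in A$. Define $y\sim_{ij}y'$ to mean that $\|y_a-y'_a\|^2=\Delta_{ija}$ for all $a$. Then (b) holds. Coordinate permutations preserve these relations and the uniform distribution on $\Omega$, and they are transitive on $A$. So the distribution of $I$ does not depend on $z$.

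Suppose that $I=S$ and $\ell\le a\le|S|$. The map $j\mapsto z_{j,a}$ is a polynomial of degree less than $|S|$. Lagrange interpolation gives real numbers $\lambda_j$ with $\sum_{j\in S}\lambda_j=1$ and $\sum_{j\in S}\lambda_jz_{j,a}=z_{i,a}$. Expanding the squares,
\[
\|y_a-z_{i,a}\|^2=\sum_{j\in S}\lambda_j\big(\|y_a-z_{j,a}\|^2-\Delta_{ija}\big)=0 .
\]
Thus the event $I=S$ fixes $(|S|-\ell+1)_+$ components of $y$. The components are independent and each is uniform on $q$ values. This proves (c).
\end{IEEEproof}

\subsection{Delivery}
If fewer than $\ell$ distinct files are demanded, the server sends them uncoded. The next lemma handles all other demands.

\begin{lem}
\label{lem:deliver}
Let $N_e(\dd)=e\ge\ell$, and let $A$ be as in Lemma \ref{lem:geom}. For $\delta=0$, the demand $\dd$ can be served for every library with at most
\[
eF-n\big(\log|A|-K(e+2)\big)+\log(NF)+KN\log q+2
\]
bits.
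\end{lem}
\begin{IEEEproof}
Number the demanded files $1,\ldots,e$. We define a random object, called a template, and bound the probability that it makes all users decode correctly. The server will send the index of a successful template in a fixed list.

\emph{Templates.} A template assigns an independent random \emph{rule} to each of the $KT$ columns. Given an input $\mathbf{z}=(z^1,\ldots,z^n)\in A^n$, a rule outputs a vector $u\in\FF_q^e$.

Consider a column of array $k$, and put $i=d_k$. With probability $2^{-e}$ its rule is \emph{active}. An active rule consists of a slot $t\in[n]$, a label $y\in\Omega$, a codeword $c\in\mathcal{C}$ and a vector $f\in\FF_q^e$, all uniform and independent. Its output is
\begin{equation}
u_j=\begin{cases}c_j&\text{if } y\sim_{ij}z^t_j,\\ f_j&\text{otherwise,}\end{cases}\qquad j\in[e].
\label{eq:rule}
\end{equation}
By Lemma \ref{lem:geom}(c), the distribution $Q_i$ of this output does not depend on $\mathbf{z}$, and
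\begin{align*}
Q_i(u)&\le\sum_{S\subseteq[e]}\Pr(I=S)\,q^{-\min\{|S|,\ell-1\}}\,q^{-(e-|S|)}\\
&=q^{-e}\sum_{S\subseteq[e]}\Pr(I=S)\,q^{(|S|-\ell+1)_+}\le2^eq^{-e}.
\end{align*}
Hence
\[
Q_i'(u)=\frac{q^{-e}-2^{-e}Q_i(u)}{1-2^{-e}}
\]
is a probability distribution. A rule that is not active consists of one vector drawn from $Q_i'$, which it outputs on every input.

Two facts follow. First, for each fixed $\mathbf{z}$, the outputs of the $KT$ rules are independent and exactly uniform on $\FF_q^e$. Second, coordinate $j$ of every output depends on $\mathbf{z}$ only through $z_j^1,\ldots,z_j^n$.

\emph{Decoding.} Given a template, user $k$ looks at the rules of array $k$ in the positions $P_k$. Suppose they are all active and have distinct slots. With $i=d_k$, the user takes $z_i^t$ to be the label of the rule with slot $t$. By the second fact it can now compute coordinate $i$ of all $KT$ outputs, and it declares these to be its file. In any other case it declares the zero file.

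\emph{Probability of success.} Fix a library, and with it the sets $P_k$. For $\mathbf{z}\in A^n$ and bijections $\beta_k:P_k\to[n]$, let $E(\mathbf{z},\beta)$ be the event that both of the following hold.
\begin{itemize}
\item On input $\mathbf{z}$, every rule outputs the first $e$ entries of its column of the library.
\item For each $k$ and $x\in P_k$, the rule in position $x$ of array $k$ is active, with slot $t=\beta_k(x)$ and label $z^t_{d_k}$.
\end{itemize}
On this event every user decodes correctly. The events are disjoint for different $(\mathbf{z},\beta)$. Indeed, the slots determine $\beta$, and the labels determine $\mathbf{z}$ because every file in $[e]$ is demanded by some user.

A column outside the stored positions meets its condition with probability $q^{-e}$, by the first fact. In a stored position, the rule is active with the required slot and label with probability $2^{-e}n^{-1}q^{-(e-\ell+1)}$. By Lemma \ref{lem:geom}(b) and \eqref{eq:rule}, its output is then $(c_1,\ldots,c_e)$. The library column is a codeword, so this output is correct with probability $q^{-(\ell-1)}$. The product is $q^{-e}/(2^en)$. There are $Kn$ stored positions, so
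\[
\Pr E(\mathbf{z},\beta)=2^{-eF}(2^en)^{-Kn}.
\]
There are $|A|^n(n!)^K$ events, and $n!\ge(n/4)^n$. A random template therefore succeeds for this library with probability at least
\[
\pi=2^{-eF}\big(|A|\,2^{-K(e+2)}\big)^n .
\]

\emph{The list.} Draw $\lceil NF/\pi\rceil$ independent templates. They all fail for a given library with probability at most $\exp(-NF)$, and there are at most $2^{NF}$ libraries. Hence some list contains a successful template for every library. Fix such a list for the demand $\dd$ as part of the scheme. An index into it takes at most $\log(NF/\pi)+2$ bits. Adding the bits for $w_1,\ldots,w_K$ proves the lemma.
\end{IEEEproof}

\begin{thm}
\label{Thm:achieve}
Fix $N$ and $K$. Let $M>0$ be sufficiently small, and let $m_1,\ldots,m_J\ge0$ have sum $M$. For all sufficiently large $F$ there is a prefetching scheme $\MM$ with cache size $M$ such that, for every $e$ and every demand with $N_e(\dd)=e$,
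\[
R^*(\dd,\MM,0)\le e-\sum_{\ell=1}^Jm_\ell\gamma_\ell(e)+O\!\left(\frac{M}{\log\log(1/M)}\right).
\]
\end{thm}
\begin{IEEEproof}
Take the largest power of two $B$ for which $Kq^NM\le1$. Since $\log\log q=O(\log B)$, maximality gives $\log\log(1/M)=O(\log B)$. In particular $B\ge2N^N$ when $M$ is small.

For each $\ell$ with $m_\ell>0$, use the construction on a separate part of the files, with $b=N-\ell+1$ and
\[
n=\left\lfloor\frac{m_\ell F}{b\log q+2}\right\rfloor .
\]
By \eqref{eq:cache}, this takes at most $m_\ell F$ bits of each cache. It occupies $Knq^b\log q\le Kq^Nm_\ell F$ bits of each file, so all the parts fit. The rest of each demanded file is sent uncoded.

Let $F\to\infty$ with $q$ fixed. For $e\ge\ell$, Lemmas \ref{lem:geom} and \ref{lem:deliver} show that part $\ell$ saves at least
\[
m_\ell F\,\frac{s\log q-O(L)}{b\log q+2}-o(F)
\]
bits over uncoded transmission. Since $s/b=\gamma_\ell(e)$ and $\log q=L\log B$, the fraction is $\gamma_\ell(e)-O(1/\log B)$. Summing over $\ell$ completes the proof.
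\end{IEEEproof}

Theorems \ref{Thm:converse} and \ref{Thm:achieve} describe the whole first order trade-off. Consider the vector of savings per unit of cache, indexed by $e\in[J]$. As $M\to0$, such a vector can be approached if and only if it is dominated by a convex combination of $\gamma_1,\ldots,\gamma_J$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimum Average Rate of Error Correcting Delivery}
\label{Sec:rate}

Define
\[
\sigma_\ell=\EE[\gamma_\ell(N_e)]=\frac{1}{N-\ell+1}\sum_{k=\ell}^{J}k\Pr(N_e\ge k),
\]
and let $\sigma=\max_{\ell\in[J]}\sigma_\ell$.

\begin{thm}
\label{Thm:main}
Fix $N$, $K$, $\delta$ and a symmetric demand distribution. Then $R^*(M,\delta)\ge\EE[N_e]-\sigma M$ for all $M$. As $M\to0$,
\[
R^*(M,\delta)=\EE[N_e]-\sigma M+O\!\left(\frac{M}{\log\log(1/M)}\right).
\]
\end{thm}
\begin{IEEEproof}
Average Theorem \ref{Thm:converse} over $e$, and use \eqref{eq:alphabound} and $\sum_\ell m_\ell\sigma_\ell\le\sigma M$. This gives the lower bound. For the upper bound, apply Theorem \ref{Thm:achieve} with all the weight on a maximizing $\ell$. Encode each broadcast with a shortened BCH code that corrects $\delta$ errors. This adds $O(\delta\log F)$ bits, which is negligible as $F\to\infty$.
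\end{IEEEproof}

The proof also covers a linear amount of corrupted data when errors strike whole packets. Take packets of $w=\lceil\sqrt F\rceil$ bits, of which up to $\delta=\lfloor\rho F/w\rfloor$ are corrupted, with $\rho$ fixed. The Singleton bound, applied to a confusable set, requires $\alpha/w+2\delta$ packets. A Reed--Solomon code protects the broadcast with $2\delta$ extra packets. So as $F\to\infty$, the theorem holds with $2\rho$ added to both bounds.

\begin{cor}
\label{cor:large}
For uniform demands, let $N\to\infty$ with $K/N\to\lambda\in(0,\infty)$, and put $x=1-\exp(-\lambda)$. Then
\[
\sigma/N\to1-\sqrt{1-x^2},\qquad \sigma_1/N\to x^2/2 .
\]
\end{cor}
\begin{IEEEproof}
The variable $N_e$ has mean $(x+o(1))N$. It is a sum of $N$ negatively correlated indicators, so its variance is at most $N$. Hence $N_e/N\to x$ in probability. We always have $0\le\gamma_\ell(e)\le N$. When $e/N\to x$, the ratio $\gamma_\ell(e)/N$ is within $o(1)$ of $\phi(\ell/N)$, uniformly in $\ell$. Here $\phi(y)=(x^2-y^2)/(2(1-y))$ for $y\le x$, and $\phi(y)=0$ for $y>x$. Finally $\phi(0)=x^2/2$, and the maximum of $\phi$ is $1-\sqrt{1-x^2}$, attained at $y=1-\sqrt{1-x^2}$.
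\end{IEEEproof}

For large $N=K$ the optimal slope is about $0.225N$, against about $0.200N$ for the best uncoded prefetching. The ratio of the two limits tends to $2$ as $\lambda$ grows. For $K\ge N$ the CFL slope is $N\Pr(N_e=N)$, which is $o(N)$ for every fixed $\lambda$.

The next two examples are the systems studied in \cite{KTR2}.

\begin{exmp}
\label{eg:33rate}
For $N=K=3$ and uniform demands,
\[
(\sigma_1,\sigma_2,\sigma_3)=(31/27,\ 11/9,\ 2/3).
\]
Thus $R^*(M,\delta)=\frac{19}{9}-\frac{11}{9}M+o(M)$, and the bound of Example \ref{eg:33} is tight to first order. The optimal saving is $11/6$ times that of the CFL scheme.
\end{exmp}

\begin{exmp}
\label{eg:34rate}
For $N=3$, $K=4$ and uniform demands, $\Pr(N_e\ge k)$ is $1$, $26/27$ and $4/9$ for $k=1,2,3$. Hence
\[
(\sigma_1,\sigma_2,\sigma_3)=(115/81,\ 44/27,\ 4/3),
\]
and $R^*(M,\delta)=\frac{65}{27}-\frac{44}{27}M+o(M)$.
\end{exmp}

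%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Suboptimality of Linear Schemes}
\label{Sec:linear}

A scheme is \emph{linear} if the files are vectors over a finite field and all cache contents and broadcasts are linear functions of the library. Section \ref{Sec:alpha} applies unchanged when sizes and entropies are measured in field symbols. The next theorem is related to Tian's exclusion of the point $(2/3,4/3)$ for linear codes \cite{Tia}. It applies to Examples \ref{eg:33rate} and \ref{eg:34rate}.

\begin{thm}
\label{Thm:linear}
Let the demands be uniform. Suppose that $\sigma_\ell$ has a unique maximizer $\ell$, and that $1<\ell<J$. Then there is $\eta=\eta(N,K)>0$ such that every linear scheme, for any field, file size and cache size $M$, has average rate at least $\EE[N_e]-(\sigma-\eta)M$.
\end{thm}
\begin{IEEEproof}
Put $e=\ell+1$, so that $3\le e\le J$. We first derive an inequality for linear schemes, and then show that the slope $\sigma$ would violate it.

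\emph{A rank inequality.} Identify files, cache contents and broadcasts with the spaces of linear forms that they span. Take a demand with $e$ distinct files, numbered so that user $k$ demands $X_k$ for $k\in[e]$. Let $W=X_1\oplus\cdots\oplus X_e$, and let $\mathcal{T}$ be the broadcast space. Define
\[
\Gamma=\Big\{y\in Y_1\times\cdots\times Y_e:\ \sum_ky_k\in W\Big\}.
\]
Let $p_k(y)$ be the $X_k$ component of $\sum_jy_j$, and let
\[
\Gamma_k=\{y\in\Gamma:\ y_k=0,\ p_k(y)=0\}.
\]

Decodability gives $X_k\subseteq Y_k+\mathcal{T}$. So there are linear maps $D_k:X_k\to Y_k$ with $x-D_kx\in\mathcal{T}$ for all $x\in X_k$. The map $(x_k)\mapsto\sum_k(x_k-D_kx_k)$ from $W$ to $\mathcal{T}$ has a kernel of dimension at least $eF-\dim\mathcal{T}$. On this kernel, $y=(D_kx_k)_k$ lies in $\Gamma$ and has $p_k(y)=x_k$. These tuples therefore form a subspace $U\subseteq\Gamma$ with $\dim U\ge eF-\dim\mathcal{T}$, on which $y_k=D_kp_k(y)$.

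It follows that $U\cap\ker p_k\subseteq\Gamma_k$, and so $\dim(U\cap\Gamma_k)\ge\dim U-\dim p_k(\Gamma)$. Adding $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ to $U$ one at a time gives
\begin{multline}
2\dim U+\dim(\Gamma_1+\Gamma_2+\Gamma_3)\\
\le\sum_{k=1}^3\big(\dim\Gamma_k+\dim p_k(\Gamma)\big).
\label{eq:rank}
\end{multline}
Write $W_{-k}$ for the sum of the demanded files other than $X_k$. For each $j\in[e]$, choose distinct $k,k'\in[3]\setminus\{j\}$. The space $\Gamma_k+\Gamma_{k'}$ contains every tuple supported on coordinate $j$ with entry in $(Y_j\cap W_{-k})+(Y_j\cap W_{-k'})$. These $e$ subspaces are independent.

Now average over the demands with $e$ distinct files and over the ordered lists, as in \eqref{eq:avgchain}. By rank--nullity, the tuples from $k$ caches whose sum lies in $j$ given files form a space of average dimension $Fr(k,j)$, where
\[
r(k,j)=k\big(g_1(0)-g_k(j)\big).
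\]
The average dimensions of $\Gamma_k$ and $p_k(\Gamma)$ are thus $Fr(\ell,\ell)$ and $F(r(e,e)-r(e,\ell))=Fe\theta_e$. Let $S_e$ be $e$ minus the average rate of these demands. Then \eqref{eq:rank} yields
\begin{equation}
2S_e+e\big(2r(1,\ell)-r(1,\ell-1)\big)\le3\big(r(\ell,\ell)+e\theta_e\big).
\label{eq:linear}
\end{equation}

\emph{The equality case.} Suppose the theorem is false. Then there is a sequence of linear schemes with $M>0$ whose average saving, divided by $M$, tends to $\sigma$. Divide $g_k(j)$, $\theta_k$, the weights and the savings by $M$. Pass to a subsequence on which they all converge, and use the same symbols for the limits.

Equality must hold throughout the proof of the lower bound in Theorem \ref{Thm:main}. Since the maximizer is unique, all the weight is on $\ell$. Every value of $N_e$ in $[J]$ has positive probability, so \eqref{eq:avgchain} and \eqref{eq:major} are tight for each of them. With $u=1/(N-\ell+1)$, this gives
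\[
\theta_\ell=\theta_e=u,\qquad S_e=(2e-1)u .
\]

By (P2), $g_\ell(\ell-1)\ge(N-\ell+1)\theta_\ell=1$. Also $g_\ell(\ell-1)\le g_1(\ell-1)\le g_1(0)\le1$, so all three equal $1$. Hence $g_\ell(\ell)=1-u$. Next, $1-u=(N-\ell)\theta_e\le g_e(\ell)\le g_\ell(\ell)$. So $h_k(\ell)=k(1-u)$ for both $k=\ell$ and $k=\ell+1$, and concavity in $k$ gives $h_1(\ell)\le1-u$. Therefore
\[
r(1,\ell-1)=0,\qquad r(1,\ell)\ge u,\qquad r(\ell,\ell)=\ell u .
\]
Substituting in \eqref{eq:linear} gives $(6e-2)u\le(6e-3)u$, a contradiction.
\end{IEEEproof}

\section{Conclusion}
We determined the slope at $M=0$ of the minimum average rate for all $N$ and $K$, any fixed number of errors and every symmetric demand distribution. Uncoded and CFL prefetching are the two ends of a family of savings vectors that describes the whole first order trade-off. For uniform demands, when an intermediate member is the unique optimum, nonlinear coding is necessary.

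The achievability result is asymptotic. Its remainder decays slowly, the files are very long, and the template lists are only shown to exist. The exact average rate at a fixed positive cache size, and the best slope of linear schemes, are not determined here.

\end{document}
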